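# A sharp gross-error threshold for sparse decomposition of generic low rank matrices in the proportional regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Bing and Zhang recover a full column rank matrix $A\in\mathbb R^{p\times r}$ from $Y=AX$, where $X\in\mathbb R^{r\times n}$ is Bernoulli–Gaussian, and leave open the model $Y=AX+E$ with large $E$. We determine the largest tolerable rate of gross errors when $p/r\to\alpha>1$, $n/r\to\gamma>1$, and the density $\theta$ of $X$ is fixed. We assume that $A$ has a Lebesgue density, and that $E$ is supported within a random set of density $\eta$ and is independent of $A$ and of the Gaussian values in $X$. The error values are otherwise arbitrary. The threshold is
$$\eta_\star=1-\frac1\gamma-\frac1\alpha\min\Big\{\theta,\,1-\frac1\gamma\Big\}.$$
For $\eta<\eta_\star$, the product $AX$ can be recovered exactly with high probability. If also $\theta<1-1/\gamma$, so can its factors, up to scaling and permutation. For $\eta>\eta_\star$, there is a distribution of nearly orthonormal $A$ under which every estimator of $A$ or $AX$ has constant relative mean squared error, even with Gaussian errors and known supports. The results are information-theoretic: we do not give a polynomial-time estimator.

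## I. Introduction

A low rank matrix has infinitely many factorizations, and sparsity of one factor is a standard way to select among them. Jin, Bing and Zhang [1] show that $\ell_4$ maximization approximately recovers a column of a preconditioned $A$ from $Y=AX$, when $\theta\le1/9$ and $n\gtrsim r^5\log n$ for fixed $\theta$. They ask what can be done for
$$Y=AX+E\tag{I.1}$$
when $E$ is not small. We study how far any such extension can go when the entries of $E$ have unrestricted size.

To motivate the answer, suppose that the corrupted positions are known. About $(1-\eta)pn$ clean entries remain. The matrix $A$ has $pr$ parameters. The row space of $X$ has about $\min\{\theta rn,\ r(n-r)\}$ parameters. Equating observations and parameters gives
$$\eta_\star=\kappa-\frac{\min\{\theta,\kappa\}}{\alpha},\qquad \kappa=1-\frac1\gamma.\tag{I.2}$$

This count leaves three questions open. The clean entries may give dependent equations. Unknown error locations and structured error values may cost more than erasures. Finally, too few equations for exact recovery may still suffice for approximate recovery, which is the goal in [1].

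We show that none of these effects moves the threshold. All results assume proportional dimensions, fixed $\theta$, a matrix $A$ with a density, and errors independent of $A$ and of the Gaussian values in $X$.

- For randomly located errors of rate $\eta<\eta_\star$, one estimator recovers $AX$ exactly with high probability, whatever the error values. When $\theta<\kappa$, it also recovers the factors up to scaling and permutation (Theorem IV.1).
- For $\eta>\eta_\star$, a suitable distribution of $A$ and Gaussian errors rule out even consistent estimation (Theorem III.3).

For example, take $p=2r$ and $n=10r$. A dense $X$ tolerates an error rate of $45\%$, while $\theta=1/9$ tolerates more than $84\%$. In the latter case, a column of $Y$ may have far fewer than $r$ clean entries.

**Notations.** We write $L=AX$, $x_j$ for column $j$ of $X$, and $\operatorname{row}(X)$ for its row space. For a set $O$ of matrix positions, $O_l=\{j:(l,j)\in O\}$ and $O^j=\{l:(l,j)\in O\}$. The space of matrices supported in $S$ is $\mathbb R^S$. Positive constants $c,C$ may depend on fixed parameters, but not on $r$. "With high probability" (w.h.p.) means with probability at least $1-e^{-cr}$ for all large $r$.

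### A. Related work

**Dictionary learning.** Spielman, Wang and Wright [2] prove uniqueness without errors from $O(r\log r)$ columns when $\theta$ is small. Cohen and Gillis [3] give deterministic conditions. Sitharam, Tarifi and Wang [4] use rigidity theory to study local uniqueness with known supports. Bing, He, Jin and Zhang [5] extend [1] to Gaussian noise. These works do not treat gross entrywise errors.

**Robust PCA.** Convex programming corrects a small constant fraction of randomly located errors [6], and any fixed fraction below one when the error signs are random [7]. Both results are algorithmic and require rank $O(n/\log^2n)$. Neither uses sparsity of a factor. The case $\theta=1$ of our results gives the exact threshold $(1-1/\alpha)(1-1/\gamma)$ at linear rank, for generic matrices and with no condition on the signs.

**Replica predictions.** Non-rigorous calculations [8], [9] predict that parameter counting gives the threshold for dictionary learning, matrix completion and robust PCA under known product priors. The form of (I.2) is therefore expected. To our knowledge, neither its achievability for arbitrary error values nor the matching constant-error lower bound was known.

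**Algebraic matrix completion.** Jacobian tests for generic completability appear in [10], [11]. The random sampling guarantees of [12] use about $r(p-r)$ columns, whereas we have $O(r)$. Our soundness proof adapts Connelly's idea [13] of differentiating a second solution with respect to a generic first one.

## II. Formulation and Assumptions

### A. Assumptions

Throughout, $r\to\infty$, $p/r\to\alpha\in(1,\infty)$ and $n/r\to\gamma\in(1,\infty)$. The parameters $\theta\in(0,1]$ and $\eta\in[0,1)$ are fixed.

**Assumption II.1.** The set $S\subset[r]\times[n]$ contains each position independently with probability $\theta$, and $X_{ij}=\mathbf 1\{(i,j)\in S\}Z_{ij}$, where the $Z_{ij}$ are i.i.d. $N(0,1)$.

**Assumption II.2.** The matrix $A$ has a Lebesgue density and is independent of $Z$.

**Assumption II.3.** The set $U\subset[p]\times[n]$ is independent of $S$ and contains each position independently with probability $\eta$. The matrix $E$ vanishes outside $U$, and $(S,U,E)$ is independent of $(A,Z)$.

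Thus an adversary may choose the error values after seeing $S$ and $U$, but without seeing $A$ or $Z$. Some condition beyond full column rank is needed: if $A$ consists of coordinate vectors, a corrupted entry of $X$ is observed nowhere else.

We write $O$ for the complement of $U$, and $\rho=1-\eta$.

### B. Recovery of the product $AX$

Consider a candidate $(A',X')\in\mathbb R^{p\times r}\times\mathbb R^{r\times n}$. Let $O'$ be the set of positions where $A'X'$ equals $Y$. We call the candidate *certified* if the following conditions hold.

- **(C1)** For all $l,j$, the columns of $X'$ indexed by $O'_l\setminus\{j\}$ have rank $r$.
- **(C2)** If $v\in\mathbb R^n$ agrees on each $O'_l$ with some vector of $\operatorname{row}(X')$, which may depend on $l$, then $v\in\operatorname{row}(X')$.
- **(C3)** For each $l$, the following implication holds. If $B\in\mathbb R^{p\times r}$, $\operatorname{supp}\Xi\subset\operatorname{supp}X'$, and $BX'+A'\Xi$ vanishes on $O'$ outside row $l$, then every row of $\Xi$ lies in $\operatorname{row}(X')$.

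These conditions can be checked by polynomially many rank computations. Enlarging $O'$ preserves them.

If certified candidates exist and all have the same product, our estimator $\widehat L$ returns that product. Otherwise it abstains. It uses only $Y$ and $r$.

## III. Theoretical Guarantees

All proofs are given in the Appendix.

### A. Guarantees below the threshold

The first result holds for every error matrix, including dense ones.

**Theorem III.1 (Soundness).** Fix any $S$ and any $E\in\mathbb R^{p\times n}$. For almost every $(A,X)\in\mathbb R^{p\times r}\times\mathbb R^S$ with $\operatorname{rank}X=r$, every certified candidate for $Y=AX+E$ satisfies $A'X'=AX$.

**Theorem III.2 (Completeness).** Under Assumptions II.1–II.3, if $\eta<\eta_\star$, then w.h.p. the true pair $(A,X)$ is certified.

The main task in Theorem III.2 is (C3). Since it follows from a rank condition, it suffices to verify that condition for one matrix $A$. We choose a block triangular matrix with blocks of constant size. In each block, every column of the data is assigned a random basis adapted to its support and errors. This spreads the equations evenly over the unknowns, so that only an arbitrarily small fraction is wasted.

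### B. A lower bound above the threshold

**Theorem III.3.** Let $\eta>\eta_\star$ and $\delta\in(0,1)$. Suppose that Assumptions II.1 and II.3 hold, with independent $N(0,1)$ errors on $U$. There is a distribution of $A$ satisfying Assumption II.2 with the following properties.

1. W.h.p., $A$ is within $\delta$ in operator norm of a matrix with orthonormal columns. Moreover, $\mathbb E\|A\|_F^2\asymp r$ and $\mathbb E\|L\|_F^2\asymp r^2$.
2. For all large $r$, all estimators based on $(Y,S,U)$ satisfy
$$\mathbb E\|\widehat L-L\|_F^2\ge cr^2,\qquad \mathbb E\min_P\|\widehat A-AP\|_F^2\ge cr,$$
where $P$ ranges over signed permutation matrices.

A dimension count only shows that the solutions form a continuum. The posterior could still concentrate on a tiny part of it. We exclude this by extending the clean entries to a local coordinate system whose Jacobian has expected log-determinant at least $-Cr^2$. It is essential that no factor $\log r$ is lost in this bound.

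## IV. Complete Procedure and Provable Recovery

The complete procedure has two steps.

1. Compute $\widehat L$ as in Section II-B.
2. Among factorizations $\widehat L=\widehat A\widehat X$ with inner dimension $r$, minimize $\|\widehat X\|_0$.

**Theorem IV.1.** Under Assumptions II.1–II.3, suppose that $\eta<\eta_\star$. Then w.h.p. $\widehat L=AX$. If also $\theta<\kappa$, then w.h.p. $\widehat X=QX$ and $\widehat A=AQ^{-1}$, where $Q$ is a permutation matrix times an invertible diagonal matrix.

**Remark IV.2 (Role of $\theta$).** If $\theta>\kappa$, then w.h.p. each row of $X$ has at most $r-2$ zeros. Some nonzero combination of the other rows vanishes on those positions. Adding small multiples of it to the row gives other factorizations with the same support. Thus the boundary $\theta=\kappa$ governs both whether the factors are unique and whether sparsity raises the error threshold.

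## V. Conclusion and Future Work

For generic $A$, proportional dimensions and randomly located errors chosen independently of the signal values, (I.2) separates exact recovery from constant worst-case error. We have not treated $\eta=\eta_\star$, errors that depend on $AX$, or additional dense noise. The main open question is how closely a polynomial-time procedure can approach $\eta_\star$.

## Appendix A. Main proofs

We repeatedly use *specialization*. Suppose that a linear system depends polynomially on some parameters and has nullity at most $k$ at one parameter value. Then it has nullity at most $k$ at almost every value, because a suitable minor is a nonzero polynomial.

### A. Proof of Theorem III.1

Fix a support $S'$ and an agreement set $O'$; there are finitely many choices. Let $\mathcal W$ consist of the pairs $(A,X)$ with $\operatorname{rank}X=r$ that admit a certified candidate with these two sets and with $A'X'\ne AX$. By the Tarski–Seidenberg theorem, $\mathcal W$ is semialgebraic.

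Suppose that $\mathcal W$ has positive measure. By Fact B.3(a), on some open subset of $\mathcal W$ we can choose $(A',X')$ as a $C^1$ function of $(A,X)$. On this set,
$$AX+E=A'X'\quad\text{on }O'.$$
Differentiating with respect to $A_{li}$ gives
$$e_lX_{i\cdot}=BX'+A'\Xi\quad\text{on }O',\qquad \Xi\in\mathbb R^{S'}.$$
The left side vanishes outside row $l$. By (C3), the rows of $\Xi$ lie in $\operatorname{row}(X')$. Hence $X_{i\cdot}$ agrees on $O'_l$ with a vector of $\operatorname{row}(X')$. This holds for all $l$, so (C2) gives $X_{i\cdot}\in\operatorname{row}(X')$.

Thus $\operatorname{row}(X)=\operatorname{row}(X')$ throughout the open set. In particular, (C1) holds for $X$. Also, row $l$ of $A'X'-AX$ has the form $w^TX$, and it equals $E_{l\cdot}$ on $O'_l$.

Fix $(l,j)\in O'$ and multiply column $j$ of $X$ by a number $t\ne1$ close to $1$. We remain in the open set, and obtain a vector $w_t$ in place of $w$. The columns in $O'_l\setminus\{j\}$ force $w_t=w$. Column $j$ then gives $E_{lj}=tE_{lj}$.

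So $E$ vanishes on $O'$. By (C1), $w=0$ for every row, contradicting $A'X'\ne AX$. ∎

### B. Proof of Theorem III.2

The agreement set of $(A,X)$ contains $O$, so it suffices to verify the conditions for $O$. Since $\eta<\kappa$, we have $\rho\gamma>1$.

**Condition (C1).** W.h.p. every $O_l$ has at least $(1+c)r$ elements. Apply Lemma B.1 and a union bound.

**Condition (C2).** Suppose that $v=w_l^TX$ on $O_l$ for every $l$. Fix an integer $k\ge2$ with $(\rho-1/k)\gamma>1$, and consider $k$ consecutive rows.

Let $V$ be $\mathbb R^k$ modulo constant vectors, and let $Wx$ be the class of $(w_l^Tx)_l$. For column $j$, let $T_j$ be the set of these rows that belong to $O^j$. Choose $\beta_j$ uniformly from $T_j$, or from all $k$ rows if $T_j$ is empty.

The functionals $y\mapsto y_l-y_{\beta_j}$, for $l\ne\beta_j$, form a basis of $V^*$. Those with $l\in T_j$ vanish at $Wx_j$. By symmetry, $\beta_j$ is uniform, and given $\beta_j$, each $l\ne\beta_j$ belongs to $T_j$ with probability at least
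$$\frac{\rho k-1}{k-1}\ge\rho-\frac1k.$$
Lemma B.2 shows that w.h.p. these equations force $W=0$. A union bound over the windows of $k$ rows shows that all $w_l$ are equal. W.h.p. the sets $O_l$ cover $[n]$, and (C2) follows.

**Condition (C3).** Delete one fixed row; we take a union bound over this row at the end. We distinguish two cases.

- *Sparse case, $\theta<\kappa$.* Put $\bar S=S$ and $\bar\theta=\theta$. Let $\mathcal Q$ be the space of diagonal $r\times r$ matrices.
- *Dense case, $\theta\ge\kappa$.* Put $\bar S=[r]\times[n]$ and $\bar\theta=1$. Let $\mathcal Q$ be the space of all $r\times r$ matrices.

We prove that, on the remaining $p-1$ rows, the system
$$BX+A\Xi=0\text{ on }O,\qquad \Xi\in\mathbb R^{\bar S}\tag{A.1}$$
has only the solutions $(AQ,-QX)$ with $Q\in\mathcal Q$. This implies (C3). When $\operatorname{rank}X=r$, these solutions form a space of dimension $\dim\mathcal Q$ for every $A$. By specialization and Assumption II.2, it suffices to prove the claim for one matrix $A^\circ$.

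*Step 1: the matrix $A^\circ$.* Choose a rational $\alpha'\in(1,\alpha)$ and $\kappa'<\kappa$ such that
$$\begin{cases}\theta<\kappa'\ \text{ and }\ \eta<\kappa'-\theta/\alpha'&\text{in the sparse case},\\ \eta<\kappa'(1-1/\alpha')&\text{in the dense case}.\end{cases}\tag{A.2}$$
In both cases, $\bar\theta<\rho\alpha'$. Fix $\varepsilon\in(0,1)$ with
$$(1-\kappa')(1-\varepsilon)\gamma>1+\varepsilon.\tag{A.3}$$
Let $b$ be a large constant such that $a=\alpha'b$ is an integer.

Form $m=\lfloor(p-1)/a\rfloor$ disjoint blocks $R_1,\dots,R_m$ of $a$ rows each. Partition $[r]$ into blocks $I_1,\dots,I_m$, where the first $\lceil r/b\rceil$ have size $b$ or $b-1$ and the rest are empty. Since $\alpha'<\alpha$, at least $cr$ blocks are empty.

Set $A^\circ[R_g,I_h]=0$ for $h>g$, and take all other entries algebraically independent. Write $C_g=A^\circ[R_g,I_g]$. Append the $a$ coordinate vectors to the columns of $C_g$, and denote the resulting vectors by $c_f$, for $f\in I_g\sqcup R_g$. Any $a$ of them form a basis of $\mathbb R^a$.

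*Step 2: clear columns.* Call column $j$ *clear at $g$* if
$$\sum_{t=h}^g|\bar S^j\cap I_t|\le\sum_{t=h}^g|O^j\cap R_t|\quad\text{for all }1\le h\le g.$$
Every column is clear at $0$. By Hall's theorem and algebraic independence, clearness at $g$ implies that
$$A^\circ[O^j\cap R_{\le g},\ \bar S^j\cap I_{\le g}]\quad\text{has full column rank}.\tag{A.4}$$

By Hoeffding's inequality, an inequality involving $s$ blocks fails with probability at most $e^{-c_1bs}$, where $c_1$ does not depend on $b$. So a column fails to be clear at $g$ with probability at most $\delta_b=\sum_{s\ge1}e^{-c_1bs}$, which tends to zero as $b\to\infty$. W.h.p. all columns are clear at $m$, because every nontrivial inequality then involves at least $cr$ blocks.

*Step 3: a single block.* Fix $g$, and put $T_j=(\bar S^j\cap I_g)\sqcup(U^j\cap R_g)$. Consider the matrices $W\in\mathbb R^{a\times r}$ satisfying
$$Wx_j\in\operatorname{span}\{c_f:f\in T_j\}\quad\text{for all }j\text{ clear at }g-1.\tag{A.5}$$
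We claim that w.h.p. each of them equals $C_gQ[I_g,\cdot]$ for some $Q\in\mathcal Q$.

Reserve the last $\lfloor\varepsilon n\rfloor$ columns. W.h.p. at least $(1-2\delta_b)(1-\varepsilon)n$ other columns are clear at $g-1$. Condition on which columns are clear. The sets $T_j$ retain their law and are independent of the coordinates of $x_j$ outside $I_g$. In the dense case, they are independent of all of $x_j$. The law of a clear column is at most $(1-\delta_b)^{-1}$ times the Bernoulli–Gaussian law. We take $b$ large enough that $\delta_b\le\delta_0(\theta,\varepsilon)$ in Lemma B.2.

First suppose that we are in the dense case, or that $I_g$ is empty. Let $V=\mathbb R^a/\operatorname{col}(C_g)$, of dimension $v\ge a-b$. Choose a uniform $v$-subset $\beta_j\subset R_g$ containing $U^j\cap R_g$. It indexes a basis of $V$. By (A.5), the coordinates of $Wx_j$ indexed by $F_j=\beta_j\setminus U^j$ vanish. If no such subset exists, choose $\beta_j$ uniformly and put $F_j=\emptyset$.

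By symmetry, $\beta_j$ is uniform, and each of its elements belongs to $F_j$ with conditional probability at least $1-\eta a/v>1-\kappa'$. For large $b$, (A.3) and Lemma B.2 show that $W$ is zero as a map into $V$. This is the claim.

Now consider the sparse case with $I_g\ne\emptyset$. Put $u=\lceil\theta b/\kappa'\rceil$ and $v=a-u$. For large $b$, (A.2) gives
$$u\le b-1,\qquad \theta b/u\le\kappa',\qquad \eta a/v\le\kappa'.$$
Choose $\beta_j\supset T_j$ uniformly among sets with $u$ elements in $I_g$ and $v$ in $R_g$, and put $F_j=\beta_j\setminus T_j$. If there is no such set, choose $\beta_j$ uniformly among sets of these sizes and put $F_j=\emptyset$. The probability of this exception is $o_b(1)$, meaning that it tends to zero as $b\to\infty$. Again $\beta_j$ is uniform, and each of its elements belongs to $F_j$ with conditional probability at least $1-\kappa'-o_b(1)$.

Keeping the subspaces in (A.5) fixed, specialize $X$ by setting its $I_g$ coordinates to zero in the unreserved columns. Lemma B.2, applied in $\mathbb R^{[r]\setminus I_g}$, forces $We_i=0$ for $i\notin I_g$. For each $i\in I_g$, w.h.p. some reserved clear column has $T_j=\{i\}$. That column forces $We_i\in\operatorname{span}(c_i)$.

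So the specialized system has nullity at most $|I_g|$. Almost surely, the original system does too. It always contains the $|I_g|$-dimensional space in the claim, which is therefore its whole solution space.

*Step 4: induction.* Work on the event that Step 3 holds for all $g$. Let $(B,\Xi)$ solve (A.1) with $A=A^\circ$, and suppose that $B$ vanishes on $R_{<g}$.

If $j$ is clear at $g-1$, then (A.4) shows that column $j$ of $\Xi$ vanishes on $I_{<g}$. The equations in $R_g$ now say that $W=B[R_g,\cdot]$ satisfies (A.5). Choose $Q$ as in Step 3, with zero rows outside $I_g$. After subtracting $(A^\circ Q,-QX)$, the matrix $B$ vanishes on $R_{\le g}$.

After $m$ steps, (A.4) gives $\Xi=0$, since every column is clear at $m$. The leftover rows of $B$ vanish by (C1). ∎

### C. Proof of Theorem IV.1

Condition on $(S,U,E)$. Then $(A,X)$ has a density on $\mathbb R^{p\times r}\times\mathbb R^S$, so Theorem III.1 applies. Together with Theorem III.2, it gives $\widehat L=L$ w.h.p.

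For the factors, we follow the strategy of [2] and show that proper combinations of rows are denser than rows. Since $L$ has rank $r$, we have $\widehat X=QX$ for an invertible $Q$.

For $I\subset[r]$, let $z_I$ count the columns whose supports miss $I$. Almost surely, for every $w$ with support $I$, the vector $w^TX$ has at most $z_I+|I|-1$ zeros. Indeed, $|I|$ further zeros would express $|I|$ entries of $X$ as smooth functions of the other entries and of the $|I|-1$ ratios of the coordinates of $w$. Such matrices form a null set in $\mathbb R^S$.

For fixed small $\varepsilon>0$, the following hold w.h.p.

- Every row has at least $(1-\theta-\varepsilon)n$ zeros.
- If $|I|\ge2$, then $z_I\le((1-\theta)^2+\varepsilon)n$.
- If $|I|>\varepsilon n$, then $z_I\le\varepsilon n$.

The first two follow from Hoeffding's inequality for rows and pairs of rows. The third fails with probability at most $2^{r+n}(1-\theta)^{\varepsilon^2n^2}$.

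Thus a combination of at least two rows has at most
$$\max\{((1-\theta)^2+2\varepsilon)n,\ r+\varepsilon n\}<(1-\theta-\varepsilon)n$$
zeros, where we used $0<\theta<\kappa$. It is denser than every row of $X$. The rows of $Q$ with one nonzero entry select distinct rows of $X$. Hence $\|QX\|_0\le\|X\|_0$ forces every row of $Q$ to be of this kind. ∎

### D. Proof of Theorem III.3

An estimator that knows $U$ can simulate a larger error rate. We may therefore decrease $\eta$, keeping it above $\eta_\star$. Since
$$(1-\eta_\star)\alpha=\alpha/\gamma+\min\{\theta,\kappa\}>\theta,$$
we may assume that $\rho\alpha>\theta$.

Put $\theta_1=\min\{\theta,\kappa\}$. Choose $\eta_1\in(\eta_\star,\eta)$ such that $\kappa_1=\eta_1+\theta_1/\alpha$ lies in $(\kappa,1)$. Independently thin $S$ and $U$ to sets $S_1$ and $U_1$ of densities $\theta_1$ and $\eta_1$. W.h.p. the set $H=U\setminus U_1$ has at least $cr^2$ elements. We show that $L_H$ cannot be estimated.

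*Step 1: the distribution of $A$.* Fix a large constant $b$ and put $m=\lceil r/b\rceil$. Partition $[r]$ and $[p]$ as evenly as possible into $m$ blocks $I_g$ and $R_g$, of sizes $b_g$ and $a_g$. For large $r$, we have $b_g\in\{b-1,b\}$ and $|a_g-\alpha b|\le2$.

For each pair of sizes, fix an $a_g\times b_g$ matrix $C_g$ with orthonormal columns and no vanishing minor. A generic matrix with orthonormal columns has this property. Define $c_f$, for $f\in I_g\sqcup R_g$, as before. Let $A^\circ$ be block diagonal with blocks $C_g$, and set
$$A=A^\circ+\tau G/\sqrt r.$$
Here $G$ has i.i.d. $N(0,1)$ entries, and $\tau$ is independent and uniform on $[\tau_0,2\tau_0]$. A small constant $\tau_0$ gives part 1.

*Step 2: a coordinate system.* Fix $g$, and put
$$T_j=(S_1^j\cap I_g)\sqcup(U_1^j\cap R_g),\qquad u=\lfloor\theta_1b/\kappa_1\rfloor,\qquad v=a_g-u.$$
Then $u\le b_g$. Form a set $\beta_j$ with $u$ elements in $I_g$ and $v$ in $R_g$, by enlarging or shrinking each part of $T_j$ uniformly at random. It is uniform among the $K$ sets of these sizes.

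As $b\to\infty$, both $\theta_1b_g/u$ and $\eta_1a_g/v$ tend to $\kappa_1<1$. By symmetry and the law of large numbers,
$$\mathbb P(f\in T_j\mid\beta_j=\beta)=\kappa_1+o_b(1)\qquad(f\in\beta).$$

Partition $[r]\setminus I_g$ evenly into $K$ fixed sets $N_\beta$. Since $(1-\kappa_1)\gamma<1<\gamma$, for large $b$ we have w.h.p.
$$|\{j:\beta_j=\beta,\ f\notin T_j\}|\le|N_\beta|\le|\{j:\beta_j=\beta\}|$$
for all $\beta$ and $f\in\beta$. By a fixed rule, choose a set $J_{\beta,f}$ of exactly $|N_\beta|$ columns that contains the left set and is contained in the right set. Define
$$T'_j=\{f\in\beta_j:j\notin J_{\beta_j,f}\}\subset T_j.$$
Then
$$a_g(r-b_g)+\sum_j|T'_j|=a_gn.\tag{A.6}$$

The sets $J_{\beta,f}$ are independent of the rows of $S$ outside $I_g$. By Fact B.3(d), w.h.p. every support graph $S[N_\beta,J_{\beta,f}]$ has at least $(\theta/2)^{|N_\beta|}|N_\beta|!$ perfect matchings.

Do this for every $g$. The two parts of the sets $T'_j$ define $S_2\subset S_1$ and $U_2\subset U_1$. In Steps 3 and 4 we condition on all supports and auxiliary choices, assuming that the preceding events for them hold.

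Let $z$ consist of the entries of $G$ outside the diagonal blocks and the entries of $X$ in $S_2$. Let $\mathcal R$ consist of $\tau$ and the remaining entries of $G$ and $X$. Write $\Omega$ for the complement of $U_2$, so that $O\cup H\subset\Omega$. Given $\mathcal R$, the vector $z$ is standard Gaussian. By (A.6), the map $\Phi:z\mapsto L_\Omega$ is a quadratic map between spaces of equal dimension.

*Step 3: the Jacobian.* We prove that
$$\mathbb E\log|\det D\Phi|\ge-Cr^2.\tag{A.7}$$
Let $\Delta(A,X)$ be the determinant of
$$(B,\Xi,\Gamma)\longmapsto BX+A\Xi+\Gamma,$$
where $B$ vanishes on the diagonal blocks, $\Xi\in\mathbb R^{S_2}$ and $\Gamma\in\mathbb R^{U_2}$. With $N_A=\sum_ga_g(r-b_g)$, we have
$$|\det D\Phi|=(\tau/\sqrt r)^{N_A}|\Delta(A,X)|.\tag{A.8}$$

For every nonzero complex $\zeta$, we have $\int_1^2\log|1-t/\zeta|\,dt\ge-C$. This is immediate for $|\zeta|\ge4$, and otherwise follows from integrability of the logarithm. Factoring $\Delta$ as a polynomial in $\tau$, of degree at most $pn$, therefore gives
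$$\mathbb E\log|\Delta(A,X)|\ge\mathbb E\log|\Delta(A^\circ,X)|-Cr^2.\tag{A.9}$$

At $A^\circ$, the linear map splits over the blocks. In block $g$, express output column $j$ in the basis $(c_f)_{f\in\beta_j}$. The variables indexed by $T'_j$ then contribute coordinate vectors, and we expand the determinant along them.

Up to a factor $e^{O(r)}$, what remains is the determinant $\Psi_g(X)$ of
$$W\longmapsto\big(c^*_{\beta,f}(W\tilde x_j)\big)_{\beta,\ f\in\beta,\ j\in J_{\beta,f}}.$$
Here $W\in\mathbb R^{a_g\times(r-b_g)}$, the vector $\tilde x_j$ is $x_j$ without its $I_g$ coordinates, and $(c^*_{\beta,f})_f$ is the dual basis. The polynomial $\Psi_g$ is homogeneous and has degree at most $a_g$ in each column of $X$.

Set $X_{ij}=0$ unless $i\in N_{\beta_j}$, and express the columns of $W$ indexed by $N_\beta$ in the basis $\beta$. This turns $\Psi_g$ into
$$\pm e^{O(r)}\prod_\beta\prod_{f\in\beta}\det X[N_\beta,J_{\beta,f}].$$
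Setting variables to zero cannot increase the norm $\|\cdot\|_*$ of Fact B.3(c). The squared norm of each determinant is the number of perfect matchings in its support graph. Hence
$$\log\mathbb E\Psi_g^2\ge\sum_\beta\sum_{f\in\beta}\log(|N_\beta|!)-Cr\ge a_g(r-b_g)\log r-Cr.$$

Next let $q_j=\mathbb E[\Psi_g^2\mid x_1,\dots,x_j]$. Given the earlier columns, $q_j$ is a nonnegative polynomial of degree at most $2a_g$ in the Gaussian coordinates of $x_j$, with mean $q_{j-1}$. Fact B.3(b) gives $\mathbb E\log q_j\ge\mathbb E\log q_{j-1}-C$. Summing over $j$, we obtain
$$\mathbb E\log|\Psi_g|\ge\tfrac12a_g(r-b_g)\log r-Cr.$$
Summing over $g$ gives $\mathbb E\log|\Delta(A^\circ,X)|\ge\frac12N_A\log r-Cr^2$. The logarithmic term cancels the one in (A.8), and (A.9) yields (A.7).

*Step 4: entropy.* Write $h$ for differential entropy. By Bézout's theorem, a value of $\Phi$ has at most $2^{|\Omega|}$ nonsingular preimages. By change of variables, $h(L_\Omega\mid\mathcal R)$ equals $h(z)+\mathbb E\log|\det D\Phi|$ minus the conditional entropy of the choice of preimage. Thus
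$$h(L_\Omega\mid\mathcal R)\ge h(z)+\mathbb E\log|\det D\Phi|-|\Omega|\log2\ge-Cr^2.$$

All entries of $L$ and $Y$ have bounded second moments. The Gaussian entropy bound gives $h(L_{\Omega\setminus H}\mid\mathcal R)\le Cr^2$, and so
$$h(L_H\mid L_{\Omega\setminus H},\mathcal R)\ge-Cr^2.$$
Further conditioning on $Y_U$ costs at most $h(Y_U)-h(E_U)\le Cr^2$. Conditioning on any message $M$ with at most $2^{r^2}$ values costs at most $r^2\log2$.

Since $O\subset\Omega\setminus H$, the conditioning variables now determine $Y$. Every estimator based on $(Y,S,U,M)$ therefore satisfies
$$-Cr^2\le\frac{|H|}2\log\left(\frac{2\pi e}{|H|}\,\mathbb E\|\widehat L_H-L_H\|_2^2\right).$$
Using $|H|\ge cr^2$ and averaging over the supports, we conclude that
$$\mathbb E\|\widehat L-L\|_F^2\ge cr^2.\tag{A.10}$$

*Step 5: estimation of $A$.* Let $\mathcal A$ be the compact set of matrices of operator norm at most $2$ whose submatrices indexed by $O^j\times S^j$ are all injective, with least singular value at least $c_0$.

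For a small constant $c_0$, w.h.p. $A\in\mathcal A$. Indeed, $\rho\alpha>\theta$ gives $|S^j|\le(1-c)|O^j|$ and $|O^j|\asymp r$ w.h.p. For a fixed unit vector $x$, the Gaussian density bound gives
$$\mathbb P\big(\|A[O^j,S^j]x\|_2\le2c_0\big)\le(Cc_0)^{|O^j|}.$$
Take a union bound over $j$ and over a $(c_0/2)$-net of size at most $(6/c_0)^{|S^j|}$.

Given an estimator $\widehat A$, let the message $M$ be its optimal signed permutation $P$. Choose $\widetilde A\in\mathcal A$ nearest to $\widehat AP^T$. Fit each column of $\widetilde X$, with support $S^j$, by least squares on $O^j$.

W.h.p. $A\in\mathcal A$ and $\|X\|_{\rm op}\le C\sqrt r$. On this event, $\|\widetilde X-X\|_F\le c_0^{-1}\|(\widetilde A-A)X\|_F$, and hence
$$\|\widetilde A\widetilde X-L\|_F^2\le Cr\,\|\widehat A-AP\|_F^2.$$
Project $\widetilde A\widetilde X$ onto a Frobenius ball of radius $Cr$ that contains $L$ on this event, and output zero if $\mathcal A$ is empty. The complementary event contributes $o(1)$ to the risk. Now (A.10) gives the bound for $\widehat A$. ∎

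## Appendix B. Auxiliary lemmas

The first lemma is Odlyzko's argument [14].

**Lemma B.1.** An $N\times M$ Bernoulli–Gaussian matrix with $M>N$ has rank below $N$ with probability at most $N(1-\theta)^{M-N}$.

*Proof.* In a subspace of dimension $k<N$, some $k$ coordinates determine the others. Each remaining coordinate of a new row takes its prescribed value with probability at most $1-\theta$. Sum over the rows. ∎

**Lemma B.2.** For $\theta\in(0,1]$ and $\varepsilon\in(0,1)$, there is $\delta_0(\theta,\varepsilon)>0$ with the following property. Let $V$ have dimension $d$, and for each $\beta\in[K]$, let $(\phi_{\beta,k})_{k\in[d]}$ be a basis of $V^*$. Assume that:

- The pairs $(\beta_j,F_j)$, $j\in[M]$, are i.i.d., with $\beta_j$ uniform on $[K]$, $F_j\subset[d]$, and $\mathbb P(k\in F_j\mid\beta_j)\ge q$ for every $k$.
- The vectors $x_j\in\mathbb R^N$ are i.i.d. and independent of these pairs. Their law is at most $(1-\delta_0)^{-1}$ times the Bernoulli–Gaussian law.
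- $qM\ge(1+\varepsilon)N$.

Then, with probability at least $1-Ce^{-cN}$, the only linear map $W:\mathbb R^N\to V$ satisfying $\phi_{\beta_j,k}(Wx_j)=0$ for all $j$ and $k\in F_j$ is zero. The constants depend only on $\theta,\varepsilon,d,K$.

*Proof.* Partition $[N]$ evenly into sets $N_\beta$. By Chernoff's inequality, except with exponentially small probability, each set $\{j:\beta_j=\beta,\ k\in F_j\}$ has at least $m_\beta=\lceil(1+\varepsilon/2)|N_\beta|\rceil$ elements.

Restrict the first $m_\beta$ corresponding vectors to $N_\beta$. By Lemma B.1, they fail to span $\mathbb R^{N_\beta}$ with probability at most
$$(1-\delta_0)^{-m_\beta}\,|N_\beta|\,(1-\theta)^{\varepsilon|N_\beta|/2}.$$
This is exponentially small when $\delta_0$ is small in terms of $\theta$ and $\varepsilon$.

Now specialize each $x_j$ by setting its coordinates outside $N_{\beta_j}$ to zero. The equations force $\phi_{\beta,k}\circ W$ to vanish on $\mathbb R^{N_\beta}$ for all $\beta$ and $k$. Hence $W=0$ in the specialized system. Given their supports, the original vectors have a density, so specialization proves the lemma. ∎

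**Fact B.3.** We use the following published results.

(a) *Semialgebraic choice* [15, Chapters 6–7]. A semialgebraic family of nonempty sets has a semialgebraic selection. If its domain has positive Lebesgue measure, the selection is $C^1$ on some nonempty open subset of that domain.

(b) *Carbery–Wright inequality* [16]. A nonzero polynomial $q$ of degree at most $d$ in independent standard Gaussians satisfies $\mathbb P(|q|\le t\,\mathbb E|q|)\le Cd\,t^{1/d}$. Integration gives $\mathbb E\log|q|\ge\log\mathbb E|q|-C_d$.

(c) *Bombieri's inequality* [17]. For a homogeneous polynomial $q=\sum_\mu q_\mu x^\mu$, put $\|q\|_*^2=\sum_\mu\mu!\,q_\mu^2$. Then $\|qq'\|_*\ge\|q\|_*\|q'\|_*$ for homogeneous $q,q'$. Also, projection onto the top-degree Hermite polynomials gives $\mathbb Eq^2\ge\|q\|_*^2$ for standard Gaussian inputs.

(d) *Perfect matchings* [18]. Let $0<2\varepsilon<\theta<1$, and let $N$ be large. Consider a bipartite graph with $N$ vertices on each side. Suppose that all degrees lie between $(\theta-\varepsilon)N$ and $(\theta+\varepsilon)N$, and that the density between any two opposite sets of size at least $\varepsilon N$ differs from the overall density by less than $\varepsilon$. Then the graph has at least $(\theta-2\varepsilon)^NN!$ perfect matchings. By Hoeffding's inequality, a random bipartite graph of density $\theta$ satisfies these hypotheses with probability $1-e^{-cN}$. For $\theta=1$, the count is $N!$.

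## References

[1] D. Jin, X. Bing and Y. Zhang. Unique sparse decomposition of low rank matrices. arXiv:2106.07736.

[2] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.

[3] J. Cohen and N. Gillis. Identifiability of complete dictionary learning. arXiv:1808.08765.

[4] M. Sitharam, M. Tarifi and M. Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344.

[5] X. Bing, X. He, D. Jin and Y. Zhang. Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545.

[6] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[7] A. Ganesh, J. Wright, X. Li, E. Candès and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. ISIT, 2010.

[8] F. Krzakala, M. Mézard and L. Zdeborová. Phase diagram and approximate message passing for blind calibration and dictionary learning. arXiv:1301.5898.

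[9] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inf. Theory*, 2016.

[10] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[11] F. Király, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.

[12] D. Pimentel-Alarcón, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.

[13] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

[14] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

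[16] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[17] B. Beauzamy, E. Bombieri, P. Enflo and H. Montgomery. Products of polynomials in many variables. *J. Number Theory*, 1990.

[18] N. Alon, V. Rödl and A. Ruciński. Perfect matchings in ε-regular graphs. *Electron. J. Combin.*, 1998.
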